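\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}

\title{Detecting cyclic preferences without observing cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests for lack of fit in paired comparison models look for inconsistencies along the cycles of the comparison graph. We show that when items are assigned to the graph at random, cycles are neither necessary nor sufficient for detection. For cardinal comparisons whose error variance is known, or can be estimated from replicates, a cyclic component of fixed size is consistently detectable if and only if the graph contains a diverging number of disjoint edges, each adjacent to some other edge. For graphs without dominant vertices we find the asymptotic minimax risk, including its constant. It is governed by a function of the Laplacian spectrum that replaces the residual degrees of freedom and can be large on a tree. When pairs among $K$ items are sampled at random, lack of fit becomes detectable at about $\sqrt K$ comparisons. At that point the graph is a forest, almost no item has been compared, and the linear model fits the data perfectly.
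\end{abstract}

\section{Introduction}

Rankings of players, products and answers to queries are routinely built from paired comparisons. Typically each item is given a merit, and a comparison is assumed to measure a difference of merits. When items are numerous only a small fraction of the pairs can be compared, so it matters which sets of comparisons allow this assumption to be checked.

Let $\nu_{ij}=-\nu_{ji}$ be the expected outcome of a cardinal comparison of items $i,j\in\{1,\ldots,K\}$, where $K\ge3$. Write the preference profile $\nu$ as
\begin{equation}\label{eq:decomp}
\nu_{ij}=\mu_i-\mu_j+c_{ij},\qquad \mu_i=K^{-1}\sum_j\nu_{ij}.
\end{equation}
Then $\sum_i\mu_i=0$ and $\sum_jc_{ij}=0$ for every $i$. This is the orthogonal decomposition into linear and cyclic components \citep{Jiang}. Let $|\mu|_q^q$ be the average of $|\mu_i|^q$ over items and $|c|_q^q$ the average of $|c_{ij}|^q$ over pairs. Put $\psi=|c|_2$ and $\psi_4=|c|_4$. The linear model holds when $\psi=0$, and lack of fit (LOF) means $\psi>0$.

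\citet{SD} test for LOF using least squares residuals. They note that their statistics vanish on a tree, link power to the presence of observed cyclic triads, and treat random graphs above the connectivity threshold. For binary outcomes, \citet{MS} test the Bradley--Terry model on the observed pairs of a connected graph, and the lower bounds of \citet{SU} are built from cycle decompositions. There is a good reason for this emphasis on cycles. On a given forest, every vector of edge means is a vector of merit differences.

However, the merits that reproduce the edge means depend on which pairs were selected. If the selection is random, these merits may be implausible even though they fit exactly. We therefore ask: \emph{under randomization, which comparison graphs can detect LOF, and how well?} We work under the following conditions.

\begin{condition}\label{c:design}
The comparison graph $\cG$ is a simple graph with $n$ edges on $K$ positions. Items are assigned to positions by a uniformly random bijection $\pi$. We observe $\pi$ and, for each edge $uv$,
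\[
Y_{uv}=-Y_{vu}=\nu_{\pi(u)\pi(v)}+\epsilon_{uv}.
\]
\end{condition}

\begin{condition}\label{c:errors}
The errors are IID $\mathcal N(0,\sigma^2)$ and independent of $\pi$, and $\sigma>0$ is known.
\end{condition}

The profile is fixed, and no distribution is assumed for the merits. Some information on $\sigma$ is needed, as \citet{SD} point out. It can come from replicates (Remark \ref{r:rep}) or from localizing the cyclic items (Theorem \ref{t:local}). For a class $\cP$ of profiles, the minimax risk over tests $\phi$ is
\[
\cR(\cP,\rho)=\inf_\phi\Big\{\sup_{\nu\in\cP,\ \psi=0}\E_\nu\phi+\sup_{\nu\in\cP,\ \psi^2\ge\rho}\E_\nu(1-\phi)\Big\}.
\]
Our results are the following.
\begin{enumerate}
\item We characterize the graphs on which LOF is consistently detectable (Theorem \ref{t:match}). The criterion is a matching number. We also give a test for forests whose level is guaranteed in finite samples for all merits (Proposition \ref{p:exact}).
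\item We construct an unbiased estimator of $\psi^2$ on every graph with two adjacent edges (Theorem \ref{t:est}). When no vertex is dominant, it yields an asymptotically minimax test, with the exact constant (Theorem \ref{t:sharp}).
\item On Erd\H{o}s--R\'enyi graphs the threshold for consistent detection is $p\asymp K^{-3/2}$ (Theorem \ref{t:ER}). If the cyclic items lie in a known set of size $J$, then $p\gg J^{-2}$ suffices even when $\sigma$ is unknown (Theorem \ref{t:local}). In that setting \citet{SD} assume $p\gtrsim(\log J)^{1+\epsilon}/J$.
\end{enumerate}

Several ideas are borrowed. \citet{Pan} showed that random assignment can make otherwise impossible estimation problems for stochastically transitive models solvable. In regression with $d$ isotropic covariates, the unexplained variance can be estimated from about $\sqrt d$ observations \citep{Dicker,VG,KV}, and this is the closest precedent for our $\sqrt K$ threshold. Those results do not apply here: they assume independent covariates with bounded fourth moments, whereas a standardized paired contrast has fourth moment of order $K$. Our estimator has the form of the MINQUE of \citet{Rao}, and moment calculations for randomly sampled arrays go back to \citet{Hooke}. A recent preprint \citep{selfplay} uses second moments under random relabeling of a comparison graph to estimate the linear component optimally. To our knowledge, the characterization and the minimax results below are new.

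Section \ref{s:detect} treats detectability, Section \ref{s:opt} optimal tests and Section \ref{s:ER} random graphs. Section \ref{s:ex} compares several designs and Section \ref{s:disc} discusses limitations. Proofs are in the Appendix.

\section{Detectability of LOF in general comparison graphs}\label{s:detect}

A \emph{wedge} is a pair of edges $uv,uv'$ with a common vertex. Up to terms of relative order $1/K$, we have $\E Y_{uv}^2=2|\mu|_2^2+\psi^2+\sigma^2$ and $\E Y_{uv}Y_{uv'}=|\mu|_2^2$. The merits can therefore be eliminated without being estimated. The exact identity, a case of Lemma \ref{l:quad}, is
\begin{equation}\label{eq:wedge}
\E\big(Y_{uv}^2+Y_{uv'}^2-4Y_{uv}Y_{uv'}\big)=2\sigma^2+\frac{2K}{K-2}\,\psi^2 .
\end{equation}

Call an edge \emph{linked} if it belongs to a wedge. Let $\omega=\omega(\cG)$ be the largest number of vertex-disjoint linked edges. Let $\cB$ be the class of profiles with $\max|\nu_{ij}|\le b$.

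\begin{theorem}\label{t:match}
Assume Conditions \ref{c:design} and \ref{c:errors}, and fix $0<\rho\le b^2/16$. There is a constant $C=C(b,\sigma,\rho)$ such that, for every graph $\cG$,
\begin{enumerate}
\item[(i)] $\cR(\cB,\rho)\le Ce^{-\omega/C}$;
\item[(ii)] $\cR(\cB,\rho)\ge 9^{-\omega}$, provided $K\ge\max(4,8\omega)$.
\end{enumerate}
Consequently, along any sequence of graphs with $K\to\infty$, $\cR(\cB,\rho)\to0$ if and only if $\omega\to\infty$.
\end{theorem}

Thus a path detects LOF with exponentially small risk. By contrast, comparing all items with a fixed number of reference items does not give a consistent test, although it produces at least $K-2$ cycles once there are two references who also meet each other. Part (ii) holds for any error distribution and any number of replicates per edge.

Identity \eqref{eq:wedge} alone does not prove (i), because all wedges may pass through a few vertices. That case is handled by a second statistic, based on paths with four edges.

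The test in (i) is calibrated for bounded profiles. The next test needs no assumption on the merits for its validity. Take $N$ vertex-disjoint wedges, chosen without reference to $\pi$, and generate independent $\zeta_1,\ldots,\zeta_N\sim\mathcal N(0,\sigma^2)$. If the $k$th wedge is $uv,uv'$, put
\[
U_k=\frac{Y_{uv}-Y_{uv'}}{\sqrt2},\qquad V_k=\frac{Y_{uv}+Y_{uv'}+2\zeta_k}{\sqrt6}.
\]

\begin{proposition}\label{p:exact}
Under Conditions \ref{c:design} and \ref{c:errors}, the test that rejects when
\begin{equation}\label{eq:exact}
\sum_{k=1}^N(U_k^2-V_k^2)>\Big\{2\log(1/\alpha)\sum_{k=1}^N(U_k^2+V_k^2)^2\Big\}^{1/2}
\end{equation}
has rejection probability at most $\alpha$ under every linear profile. Its power tends to one whenever $\sqrt N\psi^2/(\sigma^2+|\mu|_4^2+\psi_4^2)\to\infty$.
\end{proposition}

\begin{remark}\label{r:rep}
Suppose each edge carries $m\ge2$ comparisons with unknown variance. Let $Y_{uv}$ be their mean and $\sigma^2$ its variance. The difference of two replicates, divided by $\sqrt{2m}$, is $\mathcal N(0,\sigma^2)$ and independent of the means. It can serve as $\zeta_k$ in \eqref{eq:exact}, and its square can replace $\sigma^2$ in each block statistic in the proof of Theorem \ref{t:match}. Both results then hold, with the same proofs, for tests that do not involve $\sigma$.
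\end{remark}

\section{Optimal tests for LOF}\label{s:opt}

We now let $\rho$ shrink. Orient the edges and let $B$ be the $n\times K$ incidence matrix. Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $BB^\top$. The nonzero ones are those of the Laplacian, and the number $r$ of zeros is the residual degrees of freedom. For $\theta\ge1$ define
\begin{equation}\label{eq:D}
D=D(\cG,\theta)=\min_{a\in\mathbb R}\sum_{j=1}^n\Big(\frac{1-a\lambda_j}{1+\theta\lambda_j}\Big)^2 .
\end{equation}
Here $\theta$ will be the ratio of the variance of the merits to that of the errors. We have $r\le D\le n$, and $D$ decreases to $r$ as $\theta\to\infty$. Also $D>0$ exactly when $\cG$ contains a wedge, since otherwise $BB^\top=2I$. With $a$ the minimizer in \eqref{eq:D}, put
\[
A=(I-aBB^\top)(I+\theta BB^\top)^{-2},\qquad \widehat\psi^{\,2}=\frac{Y^\top AY}{D}-\sigma^2 .
\]
Let $\Delta$ be the maximal degree of $\cG$, and let $\Delta_*=\Delta\min(1,K/D)$.

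\begin{theorem}\label{t:est}
Assume Conditions \ref{c:design} and \ref{c:errors}, and let $\cG$ contain a wedge. Then $\E\widehat\psi^{\,2}=K\psi^2/(K-2)$ for every profile. If $|\mu|_4^2\le2\theta\sigma^2$, then for an absolute constant $C$,
\[
\Var(\widehat\psi^{\,2})\le \frac CD\big(\sigma^4+\sigma^2\psi^2+\Delta\psi_4^4+\Delta_*\sigma^2\psi_4^2\big).
\]
\end{theorem}

Fix $\kappa\ge2$, and let $\cP(\tau)$ be the class of profiles satisfying
\[
|\mu|_2^2\le\tau^2,\qquad |\mu|_4^4-|\mu|_2^4\le2\tau^4,\qquad |\mu|_6^6\le15\tau^6,\qquad \psi_4\le\kappa\psi .
\]
The first three bounds are the corresponding moments of $\mathcal N(0,\tau^2)$. They hold whenever $|\mu|_6\le\tau$. The last excludes cyclic components concentrated on so few pairs that a sparse graph would miss them.

\begin{condition}\label{c:hub}
As $K\to\infty$, $\Delta_*=o(\sqrt D)$.
\end{condition}

This condition says that no vertex is dominant. It holds for bounded degree graphs with $D\to\infty$, for regular graphs of degree at least three, and for all graphs with $n/K^{4/3}\to\infty$. Below, $\tau$ and $\rho$ may depend on $K$.

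\begin{theorem}\label{t:sharp}
Let $\tau\ge\sigma$ and $\theta=\tau^2/\sigma^2$. Under Conditions \ref{c:design}, \ref{c:errors} and \ref{c:hub},
\begin{equation}\label{eq:sharp}
\cR(\cP(\tau),\rho)=2\Phi\Big(-\frac{\rho}{\sigma^2}\sqrt{\frac D8}\Big)+o(1).
\end{equation}
If $\rho\sqrt D/\sigma^2$ is bounded away from zero, the test that rejects when $\widehat\psi^{\,2}>\rho/2$ attains this risk.
\end{theorem}

Thus $D$ plays the role of the degrees of freedom. Each independent cycle contributes one unit to it, and the rest comes from randomization. On the complete graph $D=r=\binom{K-1}{2}$ and $Y^\top AY$ is the residual sum of squares, so the statistic of \citet{SD} is asymptotically minimax there. On a forest $r=0$, while $D$ can be of order $K$.

\section{Tests for LOF in sparse random graphs}\label{s:ER}

Suppose now that each pair is compared independently with probability $p=p_K$, and let the risk include the randomness of the graph. We call $\rho_*$ the \emph{detection boundary} if the risk tends to zero when $\rho/\rho_*\to\infty$ and to one when $\rho/\rho_*\to0$.

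\begin{theorem}\label{t:ER}
Assume Condition \ref{c:errors}.
\begin{enumerate}
\item[(i)] For fixed $0<\rho\le b^2/16$, $\cR(\cB,\rho)\to0$ if and only if $K^3p^2\to\infty$.
\item[(ii)] Let $K^3p^2\to\infty$ and $\tau\ge\sigma$, and fix $\delta\in(0,1)$. The detection boundary for $\cP(\tau)$ is
\[
\rho_*=\begin{cases}
\tau^2/(K^{3/2}p), & \text{if } Kp\le1-\delta \text{ and } \tau^2/\sigma^2=O(K^{3/2}p),\\
\sigma^2/(K\sqrt p), & \text{if } Kp\ge1+\delta .
\end{cases}
\]
If $\tau/\sigma$ is bounded, then $\rho_*=\sigma^2/\min(K^{3/2}p,K\sqrt p)$ for all such $p$.
\end{enumerate}
\end{theorem}

The condition in (i) says that the expected number of comparisons is much larger than $\sqrt K$. Between $\sqrt K$ and $K$ comparisons, the graph is a forest with probability tending to one and all least squares residuals are zero.

The boundaries in (ii) are attained by \eqref{eq:exact} or by the $\chi^2_r$ test based on the residual sum of squares. Running each at level $\alpha/2$ gives one test that is valid for all merits and does not use $\tau$. Once a giant component has formed, the spread of the merits no longer affects the order of the boundary.

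Finally we consider the localized setting of \citet{SD}.

\begin{condition}\label{c:local}
A set $\cU$ of $J\le K/2$ items is known, and $c_{ij}=0$ unless $i,j\in\cU$. The averages of $\nu_{ij}^4$ over pairs inside $\cU$, outside $\cU$, and between $\cU$ and its complement are each at most $b^4$.
\end{condition}

Let $\psi_J^2$ be the average of $c_{ij}^2$ over pairs inside $\cU$. Let $S_{\rm in}$ and $S_{\rm out}$ be the averages of $Y_{ij}^2$ over the observed pairs inside and outside $\cU$. Let $S_{\rm btw}$ be the sample variance of the observed $Y_{ij}$ with $i\in\cU$, $j\notin\cU$.

\begin{theorem}\label{t:local}
Assume Condition \ref{c:local} and $J^2p\to\infty$. Let the errors be IID with mean zero, finite fourth moment and unknown variance. Then, uniformly in $\nu$,
\[
S_{\rm in}+S_{\rm out}-2S_{\rm btw}=\psi_J^2+O_p\big(1/(J\sqrt p)\big).
\]
With normal errors, $1/(J\sqrt p)$ is the detection boundary for $\psi_J^2$, whether or not $\sigma$ is known.
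\end{theorem}

So it is enough that the number of comparisons inside $\cU$ diverges. The lower bound also shows that $J\psi_J^2$ tending to a positive constant does not suffice when $p\to0$. The remark following Theorem 3.3 of \citet{SD} therefore needs a factor $\sqrt p$.

\section{Illustrative example}\label{s:ex}

Take three items and no noise. With merits $(1,0,-1)$, the statistic in \eqref{eq:wedge} equals $-3$, $6$ or $-3$ according to which item is at the center of the wedge, so its mean is zero. With $\nu_{12}=\nu_{23}=\nu_{31}=1$ it always equals $6$. Each single outcome of the cyclic profile is compatible with a linear one, but the frequencies are not.

Table \ref{tab} compares five designs. Disjoint wedges have eigenvalues $1$ and $3$, which gives $D=(4K/3)/\{(1+3\theta)^2+9(1+\theta)^2\}$. The path has $\lambda_j=2-2\cos(\pi j/K)$. For $1\ll\theta\ll K^2$, a Riemann sum gives $D\sim(K/\pi)\int_0^\infty(1+\theta t^2)^{-2}dt=K/(4\sqrt\theta)$.

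\begin{table}[h]
\centering
\caption{Detection of LOF under random assignment, for $1\ll\theta\ll\sqrt K$.}\label{tab}
\begin{tabular}{lcccc}\hline
Design & $n$ & $r$ & $\omega$ & Conclusion\\\hline
Disjoint pairs & $K/2$ & $0$ & $0$ & $\cR(\cB,\rho)=1$\\
Two reference items & $2K-3$ & $K-2$ & $2$ & $\cR(\cB,\rho)\ge1/81$\\
Disjoint wedges & $2K/3$ & $0$ & $K/3$ & $\rho_*=\tau^2/\sqrt K$\\
Path & $K-1$ & $0$ & $\lfloor K/2\rfloor$ & $\rho_*=\sigma^{3/2}\tau^{1/2}/\sqrt K$\\
Complete graph & $\binom K2$ & $\binom{K-1}2$ & $\lfloor K/2\rfloor$ & $\rho_*=\sigma^2/K$\\\hline
\end{tabular}
\end{table}

The second design has $K-2$ triangles and fails. The path uses about half as many comparisons, has no cycle, and succeeds.

\section{Discussion}\label{s:disc}

Randomization is essential to these results, and all error probabilities average over it. The tests are not valid when opponents are matched by strength, as in a Swiss tournament.

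Cardinal outcomes are also essential. Give the items independent uniform types in $\mathbb Z_3$, and let $i$ beat $j$ with probability $3/4$, $1/4$ or $1/2$ when the difference of their types is $1$, $-1$ or $0$. Along the edges of a forest these differences are independent and uniform. Single binary outcomes are then independent fair coins, exactly as for equal merits.

Three questions remain open here. We have not found the boundary for shrinking $\rho$ when Condition \ref{c:hub} fails. We have not evaluated it for $Kp\to1$ with $\tau/\sigma\to\infty$. Finally, the test attaining \eqref{eq:sharp} uses $\tau$, and we do not know whether the constant can be attained without it.

\appendix
\section{Proofs}

Put $x_u=\mu_{\pi(u)}$ and $\xi_{uv}=c_{\pi(u)\pi(v)}$ for all positions $u,v$. Let $\xi$ be the vector of the $\xi_{uv}$ on the oriented edges. Then
\[
Y=Y^0+\xi,\qquad Y^0=Bx+\epsilon .
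\]
The Frobenius norm is denoted by $\|\cdot\|$. The constant $C$ may change from line to line.

\begin{lemma}\label{l:perm}
For deterministic matrices $M,L,A$ of conformable sizes and an absolute constant $C$,
\begin{gather*}
\Var(x^\top Mx)\le C|\mu|_4^4\|M\|^2,\qquad \Var(\xi^\top Lx)\le C\Delta|\mu|_4^2\psi_4^2\|L\|^2,\\
\Var(\xi^\top A\xi)\le C\Delta\psi_4^4\|A\|^2 .
\end{gather*}
\end{lemma}

\begin{proof}
By homogeneity assume $|\mu|_4,\psi_4\le1$. Let $F$ be a product of four factors, each of the form $x_u$ or $\xi_{uv}$. Call a position \emph{single} if it occurs in exactly one factor. We claim that if $F$ has $\ell$ single positions, then
\begin{equation}\label{eq:single}
|\E F|\le CK^{-\lceil\ell/2\rceil}.
\end{equation}
For $\ell=0$ this is H\"older's inequality. Otherwise let $u$ be single, and condition on the items at the set $T$ of the other positions in $F$, where $|T|\le7$. Since $\mu$ and the rows of $c$ sum to zero,
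\[
\E F=-(K-|T|)^{-1}\sum_{t\in T}\E F_{u\to t},
\]
where $F_{u\to t}$ is $F$ with $u$ replaced by $t$, and $\xi_{tt}=0$. Each nonzero $F_{u\to t}$ has fewer positions than $F$, and at least $\ell-2$ single ones. Induction on the number of positions gives \eqref{eq:single}.

Each form in the lemma is a linear combination of products $P$ of two factors. We split these into the types below. For each type it suffices to bound the largest eigenvalue of the covariance matrix, by $C$ if only $x$ is involved and by $C\Delta$ otherwise. That eigenvalue is at most $\max_P\sum_{P'}|\E PP'|$, and also at most $\max_P\sum_{P'}|\operatorname{Cov}(P,P')|$, where $P'$ has the same type as $P$.

(a) \emph{Two factors with no common position} (three types). There are at most $CK^j$ products $P'$ with $j$ positions outside $P$, and for these $\ell=2j$. The row sum is at most $C$.

(b) \emph{$P=x_u^2$.} For $u\ne v$, $\operatorname{Cov}(x_u^2,x_v^2)=-\Var(x_u^2)/(K-1)$. The row sum is at most $2$.

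(c) \emph{$P=\xi_e^2$.} At most $2\Delta$ edges meet $e$, each with covariance at most one in absolute value. The sum of $\xi_f^2$ over all pairs $f$ of positions is constant. The $\binom{K-2}2$ pairs disjoint from $e$ have equal covariances with $P$, and the other pairs number $2K-3$. So each of these equal covariances is $O(1/K)$. As $n\le K\Delta$, the row sum is at most $C\Delta$.

(d) \emph{$P=\xi_{uv}x_v$ and $P'=\xi_{u'v'}x_{v'}$.} There are at most $2\Delta$ choices with $u'\in\{u,v\}$. In the other at most $K\Delta$ choices $u'$ is single. The row sum is at most $C\Delta$.

(e) \emph{$P$ is the product of $\xi$ over a wedge.} Let $j$ be the number of end vertices of the wedge of $P'$ lying outside the wedge of $P$. For $j=0$ there are at most $C\Delta$ choices. For $j=1$ there are at most $C\Delta^2$, and $\ell\ge1$. For $j=2$ there are at most $K\Delta^2$. In that case only the center of $P'$ can belong to $P$, so an end of $P$ is also single and $\ell\ge3$. The row sum is at most $C(\Delta+\Delta^2/K)\le C\Delta$.
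\end{proof}

\begin{lemma}\label{l:quad}
Let $A$ be symmetric with $\tr(ABB^\top)=0$. Write $Y^\top AY=Q_0+Q_1$, where $Q_0=Y^{0\top}AY^0$. Then $\E Q_0=\sigma^2\tr A$, $\E Q_1=\frac K{K-2}\psi^2\tr A$, and
\begin{align*}
\Var Q_0&\le C\big(\sigma^4\|A\|^2+\sigma^2|\mu|_4^2\|AB\|^2+|\mu|_4^4\|B^\top AB\|^2\big),\\
\Var Q_1&\le C\big(\sigma^2\psi^2\|A\|^2+\Delta\psi_4^4\|A\|^2+\Delta\psi_4^2|\mu|_4^2\|AB\|^2\big).
\end{align*}
\end{lemma}

\begin{proof}
The zero row sums of $c$ give $\E\xi_{uv}x_v=0$ and $\E\xi_{uv}\xi_{uv'}=-\psi^2/(K-2)$ for distinct $u,v,v'$. Exchanging the items at $u$ and $v$ shows that $\xi_{uv}$ is uncorrelated with every factor involving neither position. Hence $\E\xi x^\top=0$ and
\[
\E xx^\top=\tfrac K{K-1}|\mu|_2^2\big(I-\mathbf 1\mathbf 1^\top/K\big),\qquad \E\xi\xi^\top=\tfrac K{K-2}\psi^2\big(I-BB^\top/K\big).
\]
Now expand
\[
Q_0=\epsilon^\top A\epsilon+2\epsilon^\top ABx+x^\top B^\top ABx,\qquad Q_1=2\epsilon^\top A\xi+2\xi^\top ABx+\xi^\top A\xi .
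\]
The means follow from $B\mathbf 1=0$ and the trace condition. The first term has variance $2\sigma^4\|A\|^2$. The terms linear in $\epsilon$ are bounded using the second moments above, and the other three by Lemma \ref{l:perm}.
\end{proof}

\subsubsection*{Proof of Theorem \ref{t:match}:}

\emph{Part (i).} We may assume that $\omega$, and hence $K\ge2\omega$, is large. Fix a small $\delta\le1/12$, to be chosen in terms of $\rho/b^2$. Take a maximal family of vertex-disjoint wedges. Let $N_0$ be its size and $H$ its vertex set. We construct $N\ge\delta\omega$ edge-disjoint blocks, each with a statistic $W$.

If $N_0\ge\delta\omega$, the blocks are these wedges, and
\[
W=Y_{uv}^2+Y_{uv'}^2-4Y_{uv}Y_{uv'}-2\sigma^2 .
\]

Suppose instead that $N_0<\delta\omega$. Among $\omega$ disjoint linked edges, at least $\omega-3N_0$ avoid $H$. Write each of these as $uv$, where $u$ has another neighbor $o$. By maximality, $o\in H$. Pairing edges with the same $o$ gives at least $(\omega-6N_0)/2\ge\omega/4$ paths $v,u,o,u',v'$, which are vertex-disjoint outside $H$. These are the blocks. Put
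\[
X=Y_{uo}-Y_{u'o},\qquad Z=Y_{uv}-Y_{u'v'},\qquad W=Z^2-4XZ+2X^2-6\sigma^2 .
\]
In this case we condition throughout on the items at $H$.

In both cases $f=\E(W\mid\pi)$ is the same quadratic form with $\nu$ in place of $Y$ and without the constant, so $|f|\le Cb^2$. We first compute $\E f$ as if the unconditioned items of the block were IID uniform. Put $s^2=|\mu|_2^2$ and $\psi_0^2=(1-1/K)\psi^2$. For a wedge,
\[
\E f=2(2s^2+\psi_0^2)-4s^2=2\psi_0^2 .
\]
For a path, let $h_i=c_{i\pi(o)}$, which has mean zero, and let $I$ be a uniform item. Then
\[
\E f=2(2s^2+\psi_0^2)-8\E\mu_I(\mu_I+h_I)+4\E(\mu_I+h_I)^2=2\psi_0^2+4\E h_I^2 .
\]
Both expressions vanish when $\psi=0$, and both are at least $3\rho/2$ when $\psi^2\ge\rho$.

The true law of the items is the IID law conditioned on their being distinct and, in the second case, outside $\pi(H)$. That event has probability at least $1-6\delta-6/K$. For small $\delta$ and large $K$, the true mean of each $W$ is therefore at most $\rho/4$ under the null and at least $5\rho/4$ under the alternative.

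Reject when the average of the $W$ exceeds $3\rho/4$. Given $\pi$, the variables $W-f$ are independent, centered and subexponential, with parameters depending only on $b$ and $\sigma$. By Bernstein's inequality their average exceeds $\rho/4$ in absolute value with probability at most $2e^{-N/C}$.

For the sum of the $f$, reveal the at most $4N$ unconditioned items one at a time, as in \citet{Maurey}. The continuations of two different values at a given step can be coupled by a transposition, which affects at most two blocks. The martingale increments are thus at most $Cb^2$. By Azuma's inequality, the average of the $f$ is within $\rho/4$ of its mean except with probability $2e^{-N/C}$. This proves (i).

\medskip
\emph{Part (ii).} Let $q=\lfloor K/4\rfloor\ge K/8$, and let $\cU$ be a set of $2q$ items. Put $g_i=b$ for $q$ items of $\cU$ and $g_i=0$ for all other items. Define
\[
\nu^0_{ij}=g_i-g_j,\qquad \nu^1_{ij}=\begin{cases}g_j-g_i,& i,j\in\cU,\\ g_i-g_j,&\text{otherwise.}\end{cases}
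\]
Both profiles are in $\cB$, and $\nu^0$ is linear. For any profile, \eqref{eq:decomp} gives
\[
\sum_{i<j<k}(\nu_{ij}+\nu_{jk}+\nu_{ki})^2=K\binom K2\psi^2 .
\]
Under $\nu^1$, $q^2(K-2q)$ triads have sum $\pm2b$. Hence $\psi^2\ge4b^2q^2/K^2\ge b^2/16$.

Use as priors the uniformly random relabelings of $\nu^0$ and $\nu^1$. The observed $\pi$ is then independent of $Y$. Under prior $t\in\{0,1\}$, the edge means are $\nu^t_{\pi'(u)\pi'(v)}$ for an unobserved uniform bijection $\pi'$.

Let $H$ be the $2\omega$ vertices of a largest set of disjoint linked edges. Every linked edge meets $H$. The event $\mathcal A=\{\pi'(H)\cap\cU=\emptyset\}$ has probability
\[
\prod_{j=0}^{2\omega-1}\frac{K-2q-j}{K-j}\ge3^{-2\omega}.
\]
On $\mathcal A$ the two profiles agree on all linked edges. The other edges are components of $\cG$. Exchange the two items on each such edge that has both items in $\cU$. This is a bijection of $\mathcal A$ which turns the edge means of $\nu^1$ into those of $\nu^0$. So $Y$ has the same law given $\mathcal A$ under both priors, and the two error probabilities of any test sum to at least $\mathbb P(\mathcal A)$. \qed

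\subsubsection*{Proof of Proposition \ref{p:exact}:}

Let $\psi=0$. The vectors $(0,-1,1)/\sqrt2$ and $(2,-1,-1)/\sqrt6$ form an orthonormal basis of the plane orthogonal to $(1,1,1)$. The pair $(U_k,V_k)$ consists of the coordinates of $(x_u,x_v,x_{v'})$ in this basis, plus independent $\mathcal N(0,\sigma^2I_2)$ noise. Cyclically permuting the items of one wedge preserves the law of $\pi$ and rotates these coordinates by $\pm2\pi/3$.

Hence the joint law of the $Z_k=U_k+\mathrm iV_k$ is unchanged if they are multiplied by independent uniform cube roots of unity $\eta_k$. Given the $Z_k$, the variables $\operatorname{Re}\{(\eta_kZ_k)^2\}$ are independent, centered and bounded by $|Z_k|^2$. Since $\operatorname{Re}(Z_k^2)=U_k^2-V_k^2$, Hoeffding's inequality gives the level.

For the power, note that
\[
3(U_k^2-V_k^2)=Y_{uv}^2+Y_{uv'}^2-4Y_{uv}Y_{uv'}-2\zeta_k^2-2\zeta_k(Y_{uv}+Y_{uv'}).
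\]
Apply Lemma \ref{l:quad} to the union of the wedges, oriented away from their centers. There $BB^\top$ has blocks $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, and we take $A$ with blocks $\left(\begin{smallmatrix}1&-2\\-2&1\end{smallmatrix}\right)$. Put $S=\sigma^2+|\mu|_4^2+\psi_4^2$. The terms involving $\zeta_k$ are uncorrelated across $k$, with mean $-2\sigma^2$ and variance at most $CS^2$. So the left side of \eqref{eq:exact} has mean at least $2N\psi^2/3$ and variance at most $CNS^2$. The right side is $O_p(\sqrt NS)$, and Chebyshev's inequality completes the proof. \qed

\subsubsection*{Proof of Theorem \ref{t:est}:}

Put $w_j=(1+\theta\lambda_j)^{-1}$ and $\gamma_j(a)=(1-a\lambda_j)w_j$, and write $\gamma_j$ for the value at the minimizer. The normal equation $\sum\gamma_j\lambda_jw_j=0$ gives
\[
\tr(ABB^\top)=0,\qquad \tr A=\sum\gamma_j^2=D,\qquad \frac a\theta=\frac{\sum w_j(1-w_j)}{\sum(1-w_j)^2}.
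\]

We claim that $0\le a\le2\theta$. Let $k<K$ be the rank of $B$. The numerator above is at most $k/4$. A spanning forest has $k$ edges. Rooting its trees and splitting the edges by the parity of their depth gives a union of disjoint stars with at least $k/2$ edges. The corresponding principal submatrix of $BB^\top$ has all eigenvalues at least one. By interlacing, at least $k/2$ of the $\lambda_j$ are at least one, and for these $1-w_j\ge1/2$. The denominator is thus at least $k/8$, which proves the claim.

Since $\gamma_j(a)=w_j-(a/\theta)(1-w_j)$, we have $|\gamma_j(a)|\le2$ for all $a\in[0,2\theta]$. The eigenvalues of $A$ are $\gamma_jw_j$, so
\begin{equation}\label{eq:norms}
\begin{gathered}
\|A\|^2\le D,\qquad \theta\|AB\|^2=\sum\gamma_j^2w_j(1-w_j)\le\min(D,K),\\
\theta^2\|B^\top AB\|^2=\sum\gamma_j^2(1-w_j)^2\le D .
\end{gathered}
\end{equation}
Lemma \ref{l:quad} now gives the mean, together with $\Var Q_0\le C\sigma^4D$ and
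\begin{equation}\label{eq:Q1}
\Var Q_1\le CD\big(\sigma^2\psi^2+\Delta\psi_4^4+\Delta_*\sigma^2\psi_4^2\big).
\end{equation}
These bounds prove the theorem. \qed

\subsubsection*{Proof of Theorem \ref{t:sharp}:}

Condition \ref{c:hub} implies $D\to\infty$. It also implies $\Delta=o(D)$: this is immediate if $D\le K$, and otherwise $\Delta^2\le\Delta K=o(D^{3/2})$. Put $\beta=\rho\sqrt{D/2}/\sigma^2$. Passing to subsequences, assume that $\beta$ has a limit in $[0,\infty]$. We must show that the risk is $2\Phi(-\beta/2)+o(1)$.

\medskip
\emph{Step 1: a central limit theorem.} Let $T=(Q_0-\sigma^2D)/(\sigma^2\sqrt{2D})$. We show that, along any sequence of profiles in $\cP(\tau)$, every subsequence has a further subsequence on which $T\Rightarrow\mathcal N(0,v)$ for some $v\in[0,1]$.

We first pass to independent merits by the coupling of \citet{Hajek}. Number the items so that $\mu$ is nondecreasing. Draw $x'_1,\ldots,x'_K$ IID from the empirical distribution function $F$ of $\mu$. Let $\mu'$ be their order statistics and $\pi$ their ranks, with ties broken at random. Then $\pi$ is uniform and independent of $\mu'$, and $x'_u=\mu'_{\pi(u)}$.

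Let $\widehat F$ be the empirical distribution function of $\mu'$. The sixth moment bound gives
\[
\E|\mu-\mu'|_1=\E\int|F-\widehat F|\le K^{-1/2}\int\sqrt{F(1-F)}\le C\tau K^{-1/2},
\]
and also $|\mu'|_6=O_p(\tau)$. By interpolation, $|\mu-\mu'|_4=o_p(\tau)$.

With $M=B^\top AB$, replacing $x$ by $x'$ changes $Q_0$ by
\[
(x-x')^\top M(x+x')+2\epsilon^\top AB(x-x').
\]
Since $B\mathbf 1=0$, the vectors may be centered. Given $\mu'$, both terms have mean zero, the first because $\tr M=0$. By Lemma \ref{l:perm} and polarization, the first has conditional variance at most $C\|M\|^2|\mu-\mu'|_4^2|\mu+\mu'|_4^2$. The second has conditional variance at most $C\sigma^2\|AB\|^2|\mu-\mu'|_2^2$. By \eqref{eq:norms}, both are $o_p(\sigma^4D)$.

We may therefore replace $T$ by $(z^\top\Gamma z-D)/\sqrt{2D}$, where
\[
z=(x'/\tau,\ \epsilon/\sigma),\qquad \Gamma=[\sqrt\theta B,\ I]^\top A\,[\sqrt\theta B,\ I].
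\]
The nonzero eigenvalues of $\Gamma$ are the nonzero $\gamma_j$. So $\|\Gamma\|^2=D$, and the operator norm of $\Gamma$ is at most $2$. The $z_i$ are independent and centered, with $\E z_i^2\le1$, $\Var z_i^2\le2$ and $\E z_i^6\le15$. The new statistic equals
\[
(2D)^{-1/2}\Big\{\sum_i\Gamma_{ii}(z_i^2-\E z_i^2)+\sum_{i\ne j}\Gamma_{ij}z_iz_j\Big\},
\]
and its variance is at most one.

It is affine in each of the independent vectors $(z_i,z_i^2-\E z_i^2)$. Replace these one at a time by normal vectors with the same covariance, following Lindeberg and \citet{Rotar}. By Rosenthal's inequality, the part depending on the $i$th vector has third absolute moment at most $C(\sum_j\Gamma_{ij}^2/D)^{3/2}$. These bounds sum to at most $C/\sqrt D$, so the replacement does not affect limit laws.

After diagonalization, the normal version has the form $\sum_k\{l_kg_k+q_k(g_k^2-1)\}$. Here the $g_k$ are IID standard normal, the variance is at most one, and $\max|q_k|\le C/\sqrt D$. Each cumulant of order three or more is $O(\max|q_k|)$, which proves Step 1.

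\medskip
\emph{Step 2: the upper bound.} If $\beta\to0$ it is trivial, since the risk is at most one. Otherwise, $\psi^2\ge\rho$ implies $\sigma^2/\psi^2=O(\sqrt D)$. On $\cP(\tau)$ we have $|\mu|_4^2\le\sqrt3\,\theta\sigma^2$, so \eqref{eq:Q1} applies and
\[
\frac{\Var(Q_1/D)}{\psi^4}\le C\Big(\frac1{\sqrt D}+\frac{\kappa^4\Delta}D+\frac{\kappa^2\Delta_*}{\sqrt D}\Big)\to0 .
\]
Thus $\widehat\psi^{\,2}=\psi^2\{1+o_p(1)\}+\rho T/\beta$ under the alternative, and $\widehat\psi^{\,2}=\rho T/\beta$ under the null. By Step 1, each error probability of the test is at most $\Phi(-\beta/2)+o(1)$, uniformly over its class.

\medskip
\emph{Step 3: the lower bound.} We may assume that $\beta$ is bounded, so that $\rho/\sigma^2\to0$. The following construction uses only this last fact, and works for any $a\in[0,2\theta]$.

Fix $\eta\in(0,1)$, and put $t_0=(1-\eta)\tau^2$ and $\rho'=(1+\eta)\rho$. Under the null prior, $\nu_{ij}=g_i-g_j$ with $g_i$ IID $\mathcal N(0,t_0)$. Under the alternative prior, $\nu_{ij}=g_i-g_j+h_{ij}$, where the $g_i$ are IID $\mathcal N(0,t_0-a\rho')$ and the $h_{ij}=-h_{ji}$ are independent $\mathcal N(0,\rho')$. Note that $a\rho'=o(\tau^2)$.

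The row means of $h$ are normal with variance at most $\rho'/K$. They are therefore negligible in both components of \eqref{eq:decomp}. By the law of large numbers, both priors satisfy the three bounds on $\mu$ with probability tending to one. Under the alternative prior, $\psi^2/\rho'\to1$ and $\psi_4^4/\psi^4\to3<\kappa^4$ in probability. Each prior thus gives its class probability tending to one.

Given $\pi$, the vector $Y$ is centered normal, with covariance
\[
\Sigma_0=\sigma^2I+t_0BB^\top\qquad\text{or}\qquad\Sigma_1=\Sigma_0+\rho'(I-aBB^\top).
\]
The eigenvalues $e_j$ of $\Sigma_0^{-1}\Sigma_1-I$ satisfy
\begin{equation}\label{eq:ej}
|e_j|\le\frac{1+\eta}{1-\eta}\,\frac\rho{\sigma^2}\,|\gamma_j(a)|,
\end{equation}
so $\max|e_j|\to0$. Under the null, the log likelihood ratio is
\[
\Lambda=\tfrac12\sum_j\big\{e_jZ_j^2/(1+e_j)-\log(1+e_j)\big\},
\]
with $Z_j$ IID standard normal. If $\frac12\sum e_j^2\to v<\infty$, then $\Lambda\Rightarrow\mathcal N(-v/2,v)$. The smallest sum of error probabilities, $\E\min(1,e^\Lambda)$, then tends to $2\Phi(-\sqrt v/2)$.

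Now take $a$ to be the minimizer in \eqref{eq:D}. By \eqref{eq:ej}, every subsequential limit satisfies $\sqrt v\le(1+\eta)(1-\eta)^{-1}\lim\beta$. Letting $\eta\to0$ completes the proof. \qed

\subsubsection*{Proof of Theorem \ref{t:ER}:}

Draw the random graph on the positions, and then assign the items by an independent $\pi$. The labeled graph with its outcomes is sufficient, so this does not change the risk. Condition \ref{c:design} now holds given $\cG$. Put $d=Kp$.

For $d\le2$, the number of components that are wedges has mean $3\binom K3p^2(1-p)^{3K-8}\asymp K^3p^2$. Its second factorial moment is asymptotic to the square of its mean. Hence, if $K^3p^2\to\infty$, then with probability tending to one there are at least $K^3p^2/C$ disjoint wedges. By monotonicity there are at least $K/C$ when $d>2$.

\emph{Part (i).} Sufficiency follows from this count and Theorem \ref{t:match}(i). Conversely, suppose $K^3p^2\le M$ along a subsequence. The expected number of wedges is at most $M/2$, and $\omega$ is at most the number of wedges. So $\omega\le M$ with probability at least $1/2$. The priors in the proof of Theorem \ref{t:match}(ii) do not depend on the graph. The risk is therefore eventually at least $9^{-M}/2$.

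\emph{Part (ii), upper bounds.} It suffices to show that the power tends to one at each fixed level. For $d\le2$, Proposition \ref{p:exact} gives this when $\rho\gg\tau^2/(K^{3/2}p)$.

For $d\ge1+\delta$, with probability tending to one, $r\ge K^2p/C$ and $\Delta\le C(d+\log K)=o(r)$. The bound on $r$ follows from $r\ge n-K$ when $d\ge4$. Otherwise it follows from monotonicity and the fact that $r/K$ has a positive limit at $d=1+\delta$ \citep{ER}.

Apply Lemma \ref{l:quad} with $A$ the orthogonal projection on $\ker B^\top$. Then $AB=0$ and $Q_0\sim\sigma^2\chi_r^2$. Moreover $\E Q_1\ge r\psi^2$ and $\Var Q_1\le Cr(\sigma^2\psi^2+\Delta\kappa^4\psi^4)$. The $\chi^2_r$ test thus has power tending to one when $\rho\gg\sigma^2/(K\sqrt p)$.

\emph{Part (ii), lower bounds.} Use the priors of Step 3 above with a value of $a$ that does not depend on the graph. In each case $\rho=o(\rho_*)$ implies $\rho/\sigma^2\to0$. By \eqref{eq:ej}, the risk tends to one if $\rho^2\sigma^{-4}\sum\gamma_j(a)^2\to0$ in probability.

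With $a=0$ the sum is at most $n=O_p(K^2p)$. This gives the lower bound $\sigma^2/(K\sqrt p)$ for all $d\ge1/2$.

For $d\le1-\delta$ take $a=1/2$, so that isolated edges contribute nothing. The zero eigenvalues contribute $r$, whose mean is at most the expected number of cycles, $\sum_{k\ge3}d^k/(2k)\le C$. A component with $k\ge3$ vertices has fewer than $k$ nonzero eigenvalues, each at least $k^{-2}$ \citep{Mohar}. They contribute at most $k^5/\theta^2$.

By the usual exploration process and Chernoff's bound, the component of a given vertex has at least $k$ vertices with probability at most
\[
\mathbb P\{{\rm Bin}((k-1)K,p)\ge k-1\}\le(de^{1-d})^{k-1}.
\]
Hence, with $C$ depending on $\delta$,
\[
\E\sum_j\gamma_j(1/2)^2\le C+\frac K{\theta^2}\sum_{k\ge3}k^4(de^{1-d})^{k-1}\le C\Big(1+\frac{K^3p^2}{\theta^2}\Big).
\]
This gives the lower bound $\tau^2/(K^{3/2}p)$. When $\theta$ is bounded, the bounds already proved also match for $1/2\le d\le2$, which gives the last assertion. \qed

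\subsubsection*{Proof of Theorem \ref{t:local}:}

Let $s_1^2$ and $s_2^2$ be the variances of the merits inside and outside $\cU$. The rows of $c$ sum to zero within $\cU$, so $c$ is orthogonal there to all merit differences. The population versions of $S_{\rm in}$, $S_{\rm out}$ and $S_{\rm btw}$ are therefore
\[
\frac{2J}{J-1}s_1^2+\psi_J^2+\sigma^2,\qquad \frac{2(K-J)}{K-J-1}s_2^2+\sigma^2,\qquad s_1^2+s_2^2+\sigma^2 .
\]
In particular $s_1,s_2\le b$, and the stated combination equals $\psi_J^2+O(1/J)$.

With probability tending to one, each of the three groups contains at least $J^2p/C$ observed pairs. Given their number, these form a simple random sample from the group. Fourth moments are bounded, so each sample moment of order one or two has error $O_p(1/(J\sqrt p))$. As $1/J\le1/(J\sqrt p)$, the expansion follows. Rejecting when the combination exceeds $\rho/2$ gives the upper bound.

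For the lower bound let $\rho J\sqrt p\to0$, so that $\rho\to0$, and take $\nu=0$ as the null. For the alternative, generate independent $\mathcal N(0,2\rho)$ variables on the pairs inside $\cU$. Project them on the cyclic space of $\cU$, and set $\nu=0$ on all other pairs. With probability tending to one, Condition \ref{c:local} holds and $\psi_J^2\ge\rho$.

Only the $O_p(J^2p)$ observations inside $\cU$ are affected, and their covariance lies between $\sigma^2I$ and $(\sigma^2+2\rho)I$. In the notation of Step 3, $\sum e_j^2=O_p(\rho^2J^2p/\sigma^4)\to0$. The risk therefore tends to one. \qed

\end{document}
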